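# Eligibility Sets at the Optimal Radius: Model Calibration Beyond the Root-$n$ Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eligibility set of Bai, Huang and Lam retains a parameter value if some reweighting of $k$ simulated outputs matches $n$ observations, in each of $m$ summaries, within a Kolmogorov–Smirnov radius of order $n^{-1/2}$. We show that, under the hypotheses of their coverage theorem, a radius $\eta_n$ is valid if and only if $\liminf n\eta_n/\log n>0$. This follows from an explicit finite-sample bound that allows arbitrary dependence among the summaries. A blockwise version of the same linear programs excludes false values at the minimax rate, which is $\log n/n$ for a linear simulation budget and $1/n$ for a polynomially larger one. We also give a radius computed from the data alone, find the weakest condition on the likelihood ratio under which the original theorem holds, and treat growing $m$.

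---

Bai, Huang and Lam [1] calibrate a simulation model that has an unknown parameter $e$ and a random input $a$ with unknown distribution. Following distributionally robust optimization, they place a Kolmogorov–Smirnov (KS) ball around the data, large enough to contain the true output distribution. A value of $e$ is eligible if a reweighted simulation at $e$ falls in the ball. To retain the true $e$, however, the ball need not contain the true distribution, because the weights can follow the sampling noise of the data. We determine how small the ball can be, and how much accuracy is gained.

We first fix notation. The input $a\in A$ has distribution $P_{true}$. The measurable map $s_e:A\to\mathbb R^m$ returns the $m$ summaries of the model output at $e$. The data $Y=(Y_1,\dots,Y_n)$ are i.i.d. from the law $P$ of $s_{e_{true}}(a)$. Independently, we draw $a^{(1)},\dots,a^{(k)}$ i.i.d. from a baseline $P_0$ and form $X(e)=(s_e(a^{(j)}))_{j\le k}$. For distributions on $\mathbb R^m$, let
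$$d(Q,Q')=\max_{v\le m}\sup_{x\in\mathbb R}|Q(z_v\le x)-Q'(z_v\le x)|.$$
With $\hat P_Y$ the empirical distribution of $Y$, define
$$T(Y,X)=\min_{W\ge0,\ \sum_jW_j=1}d\Big(\sum_jW_j\delta_{X_j},\hat P_Y\Big),\qquad E(\eta)=\{e:T(Y,X(e))\le\eta\}.$$
Computing $T$ is a linear program (LP). Its value is convex in $\hat P_Y$ and does not increase when points are added to $X$.

Let $L=dP_{true}/dP_0$, and let $q_{1-\alpha/m}$ be the $(1-\alpha/m)$-quantile of the Kolmogorov distribution. The main theorem of [1], Theorem 2 there, states that if $\|L\|_\infty\le C$ and $k=\omega(n)$, then
$$\liminf_{n\to\infty}\mathbb P\big(e_{true}\in E(q_{1-\alpha/m}/\sqrt n)\big)\ge1-\alpha. \tag{1}$$

## 1. Overview of Our Results

Put $\kappa=k/(2C)$. The rate that governs the problem is
$$\rho(n,\kappa)=\frac{\log(n+\kappa)}{n\log(1+\kappa/n)}=\frac1n\Big(1+\frac{\log n}{\log(1+\kappa/n)}\Big). \tag{2}$$
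It has order $\log n/n$ when $\kappa\asymp n$, and order $1/n$ when $\kappa\ge n^{1+\epsilon}$. Our explicit radius is
$$\eta(n,\alpha)=\frac{19m\log(n+\kappa)+4\log(2/\alpha)}{n\log(1+\kappa/n)}. \tag{3}$$

Our main result is that (3) gives coverage $1-\alpha$ at every sample size (Theorem 2). In particular, (1) remains true, with limit one, when its radius is replaced by $\log n/n$, and no smaller order is possible (Theorem 3).

Algorithm 1 applies the smaller radius to a few blocks of the data. It excludes values whose distance from the truth is a sufficiently large multiple of $\rho$ (Theorem 4), and no rule with the same information has a better rate (Theorem 5). A variant needs no constants (Theorem 6). Theorems 7 and 8 treat unbounded $L$ and large $m$.

> **Algorithm 1: Constructing a small-radius eligibility set**
>
> **Input:** Data $Y$, baseline draws $a^{(1)},\dots,a^{(k)}$, and a number of blocks $r\le n$.
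>
> **Procedure:**
> 1. **Split the data** into disjoint blocks $Y^1,\dots,Y^r$ of size $h=\lfloor n/r\rfloor$.
> 2. **Choose the radii.** The *explicit* version uses $\eta_b=\eta(h,\alpha/r)$. The *self-calibrated* version, for $r\ge2$, uses $\eta_b=T(Y^b,Y^{b+1})$, where $Y^{r+1}=Y^1$.
> 3. **Solve the LPs** for $T(Y^b,X(e))$, $b=1,\dots,r$, at each candidate $e$.
> 4. **Output** $\hat E=\{e:T(Y^b,X(e))\le\eta_b\text{ for all }b\}$.

## 2. A Two-Sample Perspective

The proof of (1) compares both samples with $P$, which costs $n^{-1/2}$. We compare them directly with each other.

**Theorem 1.** *Let $Y$ and $X$ be independent i.i.d. samples, of sizes $n,l\ge1$, from the same arbitrary distribution on $\mathbb R^m$. For every $t\ge0$, with probability at least $1-\exp(-t)$,*
$$T(Y,X)\le\frac{19m\log(n+l)+t}{n\log(1+l/n)}. \tag{4}$$

Appendix A contains the proof. For $m=1$, this is essentially a bound on the longest run of data points in the pooled order. For $m>1$, a single weight vector must serve $m$ arbitrarily related orders.

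We handle this through the dual LP. A dual solution is a sum of $m$ univariate functions, and its high level sets contain data points only. A level set with a short description is unlikely to be both large and free of simulated points. The main step is that the description length, *integrated over all levels*, is only $O(m\log(n+l))$.

**Theorem 2.** *Suppose $\|L\|_\infty\le C$ and $\kappa\ge1$. For all $n,m\ge1$ and $\alpha\in(0,1)$,*
$$\mathbb P\big(e_{true}\in E(\eta(n,\alpha))\big)\ge1-\alpha.$$

*Proof.* Since $T\le1$, we may assume $\eta(n,\alpha)<1$. As $n\log(1+\kappa/n)\le\kappa$, this gives $\kappa>4\log(2/\alpha)$.

For the analysis only, accept each $a^{(j)}$ independently with probability $L(a^{(j)})/C$. The number $K$ of accepted draws is binomial with parameters $k$ and $1/C$. Given $K$, these draws are i.i.d. from $P_{true}$. The Chernoff bound gives
$$\mathbb P(K<\kappa)\le\exp(-\kappa/4)\le\alpha/2.$$
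On $\{K\ge\kappa\}$, apply Theorem 1 to the accepted outputs with $t=\log(2/\alpha)$. By (2), the right side of (4) is nonincreasing in $l$, so it is at most $\eta(n,\alpha)$. ∎

## 3. Determining the Smallest Valid Radius

We can now describe all deterministic radii for which the theorem of [1] is true.

**Theorem 3.** *Fix $m$ and a sequence $\eta_n\ge0$.*

*(a) If $\liminf n\eta_n/\log n>0$, then $\mathbb P(e_{true}\in E(\eta_n))\to1$ whenever $L$ is bounded and $k=\omega(n)$.*

*(b) Otherwise there are a model with $L\equiv1$ and a sequence $k=\omega(n)$ for which $\liminf\mathbb P(e_{true}\in E(\eta_n))=0$.*

*Proof.* (a) When $\kappa/n\to\infty$, we have $\eta(n,1/n)=o(\log n/n)$. Apply Theorem 2.

(b) Let every summary equal $a$, with $a$ uniform on $[0,1]$. For $k\ge n$, put $\Lambda=\log(1+k/n)$ and $s=\lfloor\log n/(4\Lambda)\rfloor\le n/2$.

The simulated points cut $[0,1]$ into $k+1$ gaps. The vector of data counts in these gaps is uniform over the nonnegative integer vectors with sum $n$. A given gap therefore holds at least $s$ data points with probability
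$$\pi_s=\prod_{i=0}^{s-1}\frac{n-i}{n+k-i}\ge\Big(\frac n{2(n+k)}\Big)^s\ge\exp(-2s\Lambda)\ge n^{-1/2}.$$
Two given gaps both do so with probability $\pi_{2s}\le\pi_s^2$. By Chebyshev's inequality, some gap does so with probability at least $1-1/((k+1)\pi_s)\ge1-n^{-1/2}$. Every weighted distribution function is constant on that gap, so $T\ge s/(2n)$.

Take a subsequence on which $n\eta_n/\log n\to0$. Let $k/n\to\infty$ so slowly that $\Lambda(1+n\eta_n)=o(\log n)$ along it. Then eventually $s/(2n)>\eta_n$ on this subsequence. ∎

Part (a) also shows that the limit in (1) equals one, whatever the nominal level.

## 4. Excluding False Parameter Values

Let $\mathcal M_e$ be the set of laws of $s_e(a)$ as the distribution of $a$ varies. We measure how wrong $e$ is by
$$\Delta(e)=\inf_{Q\in\mathcal M_e}d(Q,P).$$

The original set cannot in general resolve distances below $n^{-1/2}$. For example, take $m=1$, $s_e(a)=a+e$, $e_{true}=0$, and $P_{true}=P_0$ uniform on $[0,1]$. Then $\Delta(e)=|e|$ for $|e|\le1$, and equal weights give
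$$T(Y,X(e))\le d(P,\hat P_Y)+|e|+O_p(k^{-1/2}).$$
When $k=\omega(n)$, the set in (1) therefore retains any sequence $e=o(n^{-1/2})$ with limiting probability at least $1-\alpha$. Algorithm 1 does better in every model.

**Theorem 4.** *Suppose $\|L\|_\infty\le C$ and $\kappa\ge1$. Let $\beta\in(0,1)$ and $r=\lceil16\log(1/\beta)\rceil\le n$. The explicit version of Algorithm 1 satisfies $\mathbb P(e_{true}\in\hat E)\ge1-\alpha$. Moreover, $\mathbb P(e\in\hat E)\le\beta$ for every $e$ with*
$$\Delta(e)\ge2r\big(19m+2+6\log(2r/\alpha)\big)\rho(n,\kappa). \tag{5}$$

*Proof.* Coverage follows from Theorem 2 and a union bound over the blocks. For the second claim, we show that for every $e$,
$$\mathbb P\big(T(Y^b,X(e))\le\Delta(e)-2/h\text{ for all }b\big)\le(15/16)^r. \tag{6}$$

Using the marginal quantiles of $P$, choose a finite family $\Gamma$ of sets $\{z_v\le x\}$ and $\{z_v<x\}$ such that, for every $Q$,
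$$d(Q,P)\le\max_{B\in\Gamma}|Q(B)-P(B)|+1/h.$$
Since $\mathcal M_e$ is convex, separation in $\mathbb R^\Gamma$ gives $f=\sum_Bw_BI_B$ with $\sum_B|w_B|\le1$ and
$$Pf-Qf\ge\Delta(e)-1/h\quad\text{for all }Q\in\mathcal M_e.$$
Every reweighting $Q$ of $X(e)$ lies in $\mathcal M_e$ and satisfies $d(Q,\hat P_{Y^b})\ge\hat P_{Y^b}f-Qf$. Hence
$$T(Y^b,X(e))\ge\Delta(e)+(Z_b-1)/h,\qquad Z_b=\sum_{i\text{ in block }b}(f(Y_i)-Pf).$$

The $Z_b$ are independent, so it suffices to show $\mathbb P(Z_b>-1)\ge1/16$. Put $\sigma^2=\mathbb EZ_b^2$. If $\sigma\le1$, Cantelli's inequality gives probability at least $1/2$. If $\sigma>1$, then $\mathbb EZ_b^4\le3\sigma^4+\sigma^2\le4\sigma^4$, because the summands are bounded by one. Hölder's inequality gives $\mathbb E|Z_b|\ge\sigma/2$, so $\mathbb E(Z_b)_+\ge\sigma/4$. Cauchy–Schwarz then gives $\mathbb P(Z_b>0)\ge1/16$. This proves (6).

By (2), $1/h\le\rho(h,\kappa)\le(n/h)\rho(n,\kappa)\le2r\rho(n,\kappa)$. Also $\log(h+\kappa)\ge\log2$. Thus (5) implies $\Delta(e)\ge\eta(h,\alpha/r)+2/h$. Since $(15/16)^r\le\beta$, the claim follows. ∎

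For the converse, a *rule* is any possibly randomized decision on the eligibility of $e$ that uses the data and the runs $(a^{(j)},s_e(a^{(j)}))_{j\le k}$. It may depend on $P_0,n,k,m$ and $C$, but has no other access to the simulator.

**Theorem 5.** *Let $\alpha+\beta<1$, $C\ge1$, and let $P_0$ be uniform on $[0,1]$. There are $c>0$ and $n_0$, depending only on $\alpha$ and $\beta$, such that the following holds for $\kappa\ge n\ge n_0$. Suppose a rule retains $e_{true}$ with probability at least $1-\alpha$ in every model with $\|L\|_\infty\le C$. Then in some such model it retains a value $e$ with $\Delta(e)\ge c\rho(n,\kappa)$ with probability greater than $\beta$.*

See Appendix B for the proof. For fixed $m$, Theorems 4 and 5 identify $\rho$ as the minimax separation rate throughout the range $\kappa\ge n$, including its logarithmic factors.

## 5. Calibrating the Radius from the Data

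The radius (3) requires $C$ and carries a worst-case constant. The self-calibrated version avoids both. It asks the simulation to match each block at least as well as another block of real data does.

**Theorem 6.** *If $\|L\|_\infty\le C$, the self-calibrated version of Algorithm 1 satisfies*
$$\mathbb P(e_{true}\in\hat E)\ge1-\frac{Cn}{k+1}.$$
*For every $e$ with $\Delta(e)\ge32m\log(2h)/h$, it satisfies $\mathbb P(e\in\hat E)\le(15/16)^r+r/(2h)$.*

*Proof.* Accept $K$ draws as in the proof of Theorem 2. From their outputs form $R=\lfloor K/h\rfloor$ disjoint blocks $X^1,\dots,X^R$ of size $h$. Given $K$ and $Y^b$, the variables
$$T(Y^b,Y^{b+1}),\ T(Y^b,X^1),\ \dots,\ T(Y^b,X^R)$$
are i.i.d. If block $b$ rejects $e_{true}$, the first is strictly smaller than all the others. This has conditional probability at most $1/(R+1)\le h/(K+1)$. Since $\mathbb E[1/(K+1)]\le C/(k+1)$, summing over $b$ proves the first claim.

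By Theorem 1 with $t=\log(2h)$, all the radii are at most $29m\log(2h)/h$, except with probability $r/(2h)$. This value is at most $\Delta(e)-2/h$, so (6) proves the second claim. ∎

Under the hypotheses of (1), this version therefore has coverage tending to one.

## 6. Allowing Unbounded Likelihood Ratios and Many Summaries

We first remove the bound on $L$.

**Theorem 7.** *Suppose only that $P_{true}\ll P_0$. For an absolute constant $c$ and all $n,k,m$,*
$$\mathbb E\,T(Y,X(e_{true}))\le cm\Big(\frac{\log(1+n)}n+\frac1k\int_0^\infty\log\big(1+kP_0(L>x)\big)\,dx\Big). \tag{7}$$
*For fixed $m$ and $\alpha$, conclusion (1) holds for every summary map and every $k=\omega(n)$ if and only if*
$$\sup_{x>0}x^2P_0(L>x)<\infty. \tag{8}$$

In particular, a finite variance of $L$ suffices for (1). Next, we reduce the dependence on $m$.

**Theorem 8.** *(a) If $m\le n$, Theorem 2 holds with $19m$ in (3) replaced by $c\sqrt{m\log(n+\kappa)}$, for an absolute constant $c$.*

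*(b) If $m\ge2$ is a power of two and $m\le n=k$, there is a model with $L\equiv1$ in which $T(Y,X(e_{true}))\ge\sqrt m/(8n)$ with probability at least $1-12/m$.*

With $\kappa\asymp n$, a radius $o(n^{-1/2})$ is thus valid whenever $m=o(n/\log^3n)$, and the exponent $1/2$ of $m$ cannot be lowered. Appendices C and D prove these two theorems.

## 7. Related Literature

The closest work is [1], whose proof adapts the analysis of Goeva, Lam, Qian and Zhang [2]. Bai et al. [3] develop eligibility sets further for unweighted simulations, with bounds on both types of error. All three use radii of order $n^{-1/2}$. We know of no earlier coverage guarantee for the reweighted set at a smaller order. The conservativeness of projected confidence regions is familiar from partial identification [4], and $1/n$ rates are classical for parameters that move the boundary of a support.

Several results show that modifying a random sample can beat the Monte Carlo rate. Hayakawa, Lyons and Oberhauser [5] study random convex hulls. Hayakawa [6] approximates the mean of a bounded $D$-dimensional vector within $O(D/k)$ using positive weights. That bound does not give Theorem 1, where the number of constraints grows like $mn$. The one-sided estimate used for (6) is of the same type as Theorem 1 of [6].

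For the uniform distribution on an interval, Bilyk and Steinerberger [7] reach KS distance $O(\log n/n)$ by deleting points. Smirnov and Vershynin [8] reach $O(\log^{2m}n/n)$ over all orthants by deleting a constant fraction of both samples, and in [9] they move points to approximate a known distribution. Theorem 1 concerns only the marginals. It leaves the data untouched, moves no point, and has a single logarithm for every fixed $m$.

Our proofs borrow several techniques. The adaptive dyadic partitions come from Birman and Solomyak [10], and their encoding from tree approximation [11]. We combine them with the double-sampling argument of [12] and the description-length union bound of [13]. Appendix D uses randomized multilevel sums in the manner of Rhee and Glynn [14]. The lower bounds use standard arguments based on longest runs [15], mixtures of alternatives and Hadamard matrices. Theorem 6 uses the exchangeability argument familiar from conformal prediction.

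## 8. Discussion

Once the weights are optimized, the KS critical value is much larger than coverage of $e$ requires. The correct scale is $\rho(n,\kappa)$, and the LPs of [1] attain it.

Three limitations remain. First, the smaller ball is not a confidence region for $P$, so downstream bounds on failure probabilities should not use it as their set of weights. Second, we have not optimized the constant in (3). For $m=12$ and $\kappa=n$, it beats the KS radius only from about $n=10^7$, which is the reason for the self-calibrated version. Third, when $m$ grows, the two bounds of Theorem 8 differ by a factor of order $\log^{3/2}n$.

## Appendix A. Proof of Theorem 1

Put $N=n+l$, $\Lambda=\log(N/n)$ and $J=\lceil\log_2N\rceil$. For $N\ge2$ we have $J\le2\log N$.

By exchangeability, we may fix the pooled points $z_1,\dots,z_N$ and let the set $\mathcal Y$ of data indices be a uniformly random $n$-subset, with complement $\mathcal X$. Replace each coordinate by its rank among the distinct values of that coordinate. This leaves $T$ unchanged and puts all coordinates in $\{1,\dots,2^J\}$.

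**Step 1: Duality.** For coefficients $w$ with $\sum_{v,x}|w_{vx}|\le1$, let
$$f(z)=\sum_{v=1}^mf_v(z_v),\qquad f_v(s)=\sum_{x=s}^{2^J}w_{vx}.$$
The minimax theorem gives
$$T=\max_w\Big(\frac1n\sum_{i\in\mathcal Y}f(z_i)-\max_{j\in\mathcal X}f(z_j)\Big).$$
Take a maximizer. Put $\theta=\max_{j\in\mathcal X}f(z_j)$ and $H(u)=\#\{i:f(z_i)>\theta+u\}$. The oscillation of $f$ is at most one, and $H(u)\le n$ for $u\ge0$. Therefore
$$nT\le\int_0^1H(u)\,du\le1+\int_{1/n}^1H(u)\,du. \tag{9}$$

**Step 2: A union bound.** For a function $G$, let
$$R(G)=\#\{i:G(z_i)>\max_{j\in\mathcal X}G(z_j)\}.$$
For fixed $G$, order the indices by decreasing $G(z_i)$, breaking ties deterministically. If $R(G)\ge s$, the first $s$ indices lie in $\mathcal Y$, which has probability at most $(n/N)^s$. Hence
$$\mathbb P(\Lambda R(G)>x)\le\exp(-x),\qquad x\ge0. \tag{10}$$

A *staircase* $g$ is a partition of $\{1,\dots,2^J\}$ obtained by successive halvings, together with an integer-valued function that is constant on its cells. Let $p(g)$ be the number of halvings and $V(g)$ the sum of the absolute jumps between adjacent cells. Define its length by
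$$\lambda(g)=3p(g)+V(g).$$

We count staircases up to additive constants, which do not affect $R$. There are at most $4^p$ partitions with $p$ halvings, and each has $p$ jumps. Since $\sum_{j\in\mathbb Z}\exp(-|j|)<2.2$,
$$\sum_{g:\,p(g)\ge1}\exp(-\lambda(g))\le\sum_{p\ge1}\big(8.8\exp(-3)\big)^p<1. \tag{11}$$
The trivial staircase, with $p=0$, contributes one more.

By (10) and (11), with probability at least $1-\exp(-t)$, every function $G(z)=\sum_vg_v(z_v)$ built from staircases satisfies
$$\Lambda R(G)\le\sum_v\lambda(g_v)+m\log2+t. \tag{12}$$
We work on this event. It covers all staircases at once, so those constructed next may depend on $\mathcal Y$.

**Step 3: Approximation.** Write $\mu_v(B)=\sum_{x\in B}|w_{vx}|$, and let $\mu_v$ denote the total mass, so that $\sum_v\mu_v\le1$. Given $\delta>0$, start from the whole interval and halve every non-singleton dyadic interval $B$ with $\mu_v(B)>\delta$. On each final cell, $f_v$ oscillates by at most $\delta$.

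Let $g_{v,\delta}$ equal $\lfloor\min_Bf_v/\delta\rfloor$ on each final cell $B$. Then
$$0\le f_v-\delta g_{v,\delta}\le2\delta. \tag{13}$$
The sequence of cell minima has total variation at most $\mu_v$, and rounding adds at most one to each jump. Thus
$$\lambda(g_{v,\delta})\le4p(g_{v,\delta})+\mu_v/\delta.$$

A non-singleton dyadic interval $B$ is halved exactly when $\delta<\mu_v(B)$. There are $J$ levels of such intervals, so
$$\int_0^\infty p(g_{v,\delta})\,d\delta=\sum_B\mu_v(B)=J\mu_v.$$
Consequently, for every $\gamma>0$,
$$\int_{1/n}^1\sum_v\lambda(g_{v,u/\gamma})\,du\le\gamma(4J+\log n). \tag{14}$$

**Step 4: Integration over levels.** For $u>0$, put $\delta=u/(2m)$ and $G_u(z)=\sum_vg_{v,\delta}(z_v)$. By (13), $f-u\le\delta G_u\le f$. If $f(z_i)>\theta+u$, then
$$\delta G_u(z_i)>\theta\ge\delta G_u(z_j)\quad\text{for all }j\in\mathcal X.$$
Hence $H(u)\le R(G_u)$. Combining (9), (12) and (14) with $\gamma=2m$ gives
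$$\Lambda nT\le\Lambda+8mJ+2m\log n+m\log2+t\le19m\log N+t,$$
where we used $\Lambda+2m\log n\le2m\log N$. ∎

## Appendix B. Proof of Theorem 5

Put $\epsilon=(1-\alpha-\beta)/5$ and $\Lambda=\log(1+\kappa/n)\ge\log2$, and define
$$c_1=\frac1{2(11+1/\epsilon)},\qquad\nu=c_1n\rho(n,\kappa),\qquad M=\Big\lceil\frac{n+\kappa}\nu\Big\rceil.$$
Then $\nu\le1+\log_2n\le n$ and $M\ge2$. All $m$ summaries will equal one scalar in $\{0,\dots,M\}$.

**Step 1: Poisson counts.** Let $x=4n/M$ and $y=8\kappa/M$. Under the null, each atom $i\ge1$ has a data count $N_i$ of mean $x$ and a simulation count $N_i'$ of mean $y$. Atom $0$ has only a simulation count, of mean $4k-8\kappa\ge0$. All counts are independent Poisson variables.

Alternative $i$ changes the two means at atom $i$ to $\nu$ and $0$. Its likelihood ratio is
$$Z_i=\exp(x+y-\nu)(\nu/x)^{N_i}I(N_i'=0).$$
We have $x+y\le8\nu$ and $\nu/x\le\exp(\Lambda)$. Therefore $Z_i'=Z_iI(N_i\le\nu/\epsilon)$ satisfies
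$$Z_i'\le\exp(7\nu+\nu\Lambda/\epsilon)\le\exp\big((11+1/\epsilon)\nu\Lambda\big)=\sqrt{n+\kappa}.$$

Under the null, the $Z_i'$ are i.i.d. Their mean lies in $[1-\epsilon,1]$, by Markov's inequality under alternative $i$. The total variation distance between the null and the uniform mixture of the alternatives is thus
$$\mathbb E\Big(1-\frac1M\sum_iZ_i\Big)_+\le\mathbb E\Big(1-\frac1M\sum_iZ_i'\Big)_+\le\epsilon+\Big(\frac{\sqrt{n+\kappa}}M\Big)^{1/2}.$$
Since $\sqrt{n+\kappa}/M\le(1+\log_2n)/\sqrt n$, this is at most $2\epsilon$ for large $n_0$.

**Step 2: Fixed sample sizes.** Normalize the means to obtain data and simulation laws $(P,Q)$ under the null and $(P_i,Q_i)$ under alternative $i$. Then
$$dP/dQ\le C,\qquad Q_i(\{i\})=0,\qquad P_i(\{i\})\ge\nu/(5n).$$

Order each Poisson sample at random, and keep the first $n$ data points and the first $k$ simulated points. Under every hypothesis the total means are at least $2n$ and $2k$. For large $n_0$, there are therefore enough points except with probability $\epsilon$. Given that there are enough, the kept points are independent i.i.d. samples from the normalized laws. So the null and the mixture, at sample sizes $n$ and $k$, are within $4\epsilon$ in total variation.

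**Step 3: Hiding the inputs.** For a simulation law $Q'$, choose a map $\psi$ from $[0,1)$ into the support of $Q'$ that sends the uniform law to $Q'$. Let $s_e=\psi\circ\phi$, where
$$\phi(a)=(M'a+U_{\lceil M'a\rceil})\bmod1$$
and $U_0,\dots,U_{M'}$ are i.i.d. uniform. Each realization of $\phi$ preserves $P_0$.

With probability at least $1-k^2/M'$, the indices $\lceil M'a^{(j)}\rceil$ are distinct. Given such inputs, and averaging over the $U_i$, the outputs are i.i.d. from $Q'$. For large $M'$, revealing the inputs therefore increases the distance in Step 2 by less than $\epsilon$.

Under the null, take $e_{true}=e$ and $L=(dP/dQ)\circ s_e\le C$. Under alternative $i$, take $L\equiv1$ and let the true value be another parameter, with output law $P_i$. Since $s_e$ then never equals $i$,
$$\Delta(e)\ge P_i(\{i\})/2\ge c_1\rho(n,\kappa)/10.$$
The rule retains $e$ with probability at least $1-\alpha$ in every null model. Its average retention probability over the alternative models therefore exceeds $1-\alpha-5\epsilon=\beta$. One of these models proves the theorem, with $c=c_1/10$. ∎

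## Appendix C. Proof of Theorem 7

**The bound (7).** Let $\varphi(x)=\log(1+x)/x$ and $\varphi(0)=1$. This function is decreasing and at least $1/(1+x)$. Set $T=1$ when $X$ is empty.

Consider samples of sizes $n$ and $l$ from a common law, and put $h=\min(n,l)$. If $h\ge1$, then $\hat P_Y$ is the average of the empirical distributions of its subsamples of size $h$. Convexity and integration of (4) give
$$\mathbb ET\le\frac{19m\log(2h)+1}{h\log2}\le57m\big(\varphi(n)+\varphi(l)\big). \tag{15}$$
The final bound also holds for $l=0$.

Put $x_i=2^ik/n$. Partition $A$ into $A_0=\{L\le x_0\}$ and $A_i=\{x_{i-1}<L\le x_i\}$ for $i\ge1$. Let $p_i=P_{true}(A_i)$, and let $n_i$ count the data points whose unobserved inputs lie in $A_i$.

Accept a baseline draw in $A_i$ with probability $L/x_i$. The number $K_i$ accepted is binomial with mean $\kappa_i=kp_i/x_i\le np_i$, and is independent of $n_i$. Given the counts, the data inputs and accepted inputs in $A_i$ are i.i.d. from $P_{true}(\cdot\mid A_i)$. Matching each stratum separately and using (15),
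$$\mathbb ET\le57m\sum_i\Big(\frac{\mathbb E\log(1+n_i)}n+p_i\,\mathbb E\varphi(K_i)\Big).$$

By Jensen's inequality, the first term is at most $p_i\varphi(np_i)\le p_i\varphi(\kappa_i)$. By the Chernoff bound,
$$\mathbb E\varphi(K_i)\le\varphi(\kappa_i/2)+\exp(-\kappa_i/8)\le10\varphi(\kappa_i).$$
It remains to sum $p_i\varphi(\kappa_i)=(x_i/k)\log(1+\kappa_i)$. The term $i=0$ is at most $\log(1+n)/n$. For $i\ge1$, we have $\kappa_i\le kP_0(L>x_{i-1})$, so the term is at most
$$\frac4k\int_{x_{i-2}}^{x_{i-1}}\log\big(1+kP_0(L>x)\big)\,dx.$$
Summing proves (7).

**Sufficiency of (8).** If $P_0(L>x)\le B/x^2$, the integral in (7) is at most $\pi\sqrt{kB}$. When $k=\omega(n)$, it follows that $\sqrt n\,\mathbb ET\to0$, and Markov's inequality gives (1).

**Necessity of (8).** Suppose $B_i=u_i^2t_i\to\infty$, where $t_i=P_0(L>u_i)$. Let every summary equal $L(a)$. Then
$$\pi_i:=P_{true}(L>u_i)\ge u_it_i=\sqrt{B_it_i},$$
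and in particular $1/t_i\ge B_i$. Choose the sample sizes
$$n=\lceil B_i^{-1/2}/t_i\rceil,\qquad k=\lceil B_i^{-1/4}/t_i\rceil.$$
Along this sequence, $n\to\infty$, $k/n\to\infty$, $kt_i\to0$ and $\sqrt n\,\pi_i\to\infty$.

With probability tending to one, no simulated summary exceeds $u_i$, while at least a fraction $\pi_i/2$ of the data do. Then $T\ge\pi_i/2$, so the coverage in (1) tends to zero along the sequence. ∎

## Appendix D. Proof of Theorem 8

**Part (a).** Keep the notation of Appendix A and put $D=\log N$. We show that (4) holds with $19m$ replaced by $10^4\sqrt{mD}$. The proof of Theorem 2, using exactly $\lceil\kappa\rceil$ accepted draws, then gives the claim. If $m\le D$, Theorem 1 suffices. Otherwise choose $\ell^*\ge0$ with
$$4^{\ell^*}\le\sqrt{m/D}<4^{\ell^*+1}.$$

Consider lists of $m(1+2\ell^*)\le N^2$ staircases, each list defining a function
$$G(z)=\sum_v\Big(g_{v0}+\sum_{\ell=1}^{\ell^*}2^\ell(g_{v\ell}-4g_{v\ell}')\Big)(z_v).$$
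Put $\lambda'(g)=\lambda(g)+2D\,I(p(g)\ge1)$, and define the length of a list as the sum of $\lambda'$ over its entries. By (11), the sum of $\exp(-\text{length})$ over all lists is at most $(1+N^{-2})^{N^2}\le\exp(1)$. By (10), with probability at least $1-\exp(-t)$, every list satisfies
$$\Lambda R(G)\le\text{length}+1+t. \tag{16}$$

Work on this event, with $f$ the dual maximizer. Fix $u>0$, and put $\gamma=112\sqrt{mD}$, $\delta=u/\gamma$ and $g_v^\ell=g_{v,4^{-\ell}\delta}$. We construct a list at random. Set $g_{v0}=g_v^0$. Independently for each $v$ and $\ell\ge1$, set $(g_{v\ell},g_{v\ell}')=(g_v^\ell,g_v^{\ell-1})$ with probability $8^{-\ell}$. Otherwise let both be the trivial zero staircase.

The expectation telescopes:
$$\mathbb E[\delta G(z)]=\sum_v4^{-\ell^*}\delta\,g_v^{\ell^*}(z_v).$$
By (13), it is within $2m4^{-\ell^*}\delta\le8\delta\sqrt{mD}$ of $f(z)$.

Again by (13), the $(v,\ell)$ term of $\delta G(z)$, for $\ell\ge1$, has absolute value at most $8\delta2^\ell$ when selected. Its centered version is therefore bounded by $8\delta\sqrt{m/D}$, and its variance is at most $64\delta^22^{-\ell}$. The total variance is at most $64m\delta^2$. Bernstein's inequality gives
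$$\mathbb P\big(|\delta G(z_i)-\mathbb E\delta G(z_i)|>48\delta\sqrt{mD}\big)\le2N^{-6}.$$
So with probability at least $15/16$, we have $|\delta G-f|\le u/2$ at all pooled points. This implies $H(u)\le R(G)$.

The expected length of the list is at most $2\sum_v\sum_{\ell=0}^{\ell^*}8^{-\ell}\lambda'(g_v^\ell)$. By Markov's inequality, some realization has both $H(u)\le R(G)$ and at most twice this length. Then (16) gives
$$\Lambda H(u)\le4\sum_v\sum_{\ell=0}^{\ell^*}8^{-\ell}\lambda'(g_v^\ell)+1+t.$$

The staircase $g_v^\ell$ is nontrivial only if $u<4^\ell\gamma\mu_v$. Together with (14), this yields
$$\int_{1/n}^1\sum_v\lambda'(g_v^\ell)\,du\le4^\ell\gamma(4J+\log n+2D)\le11\cdot4^\ell\gamma D.$$
Finally, (9) gives
$$\Lambda nT\le\Lambda+88\gamma D+1+t\le10^4\sqrt{mD}\,D+t.$$

**Part (b).** Let $P_{true}=P_0$ put mass $1/n$ on each of $1,\dots,m$ and the rest on $0$. Let $\mathbf H$ be an $m\times m$ Hadamard matrix. The summary vector is the $i$-th column of $\mathbf H$ at $i\ge1$, and is zero at $0$.

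For optimal weights, let $x_i$ be the data mass minus the weighted mass at $i\ge1$. The two distributions differ by at most $T$ on each of $\{z_v=1\}$ and $\{z_v=-1\}$. Hence
$$2T\ge\|\mathbf Hx\|_\infty\ge\|x\|_2\ge\sqrt U/n,$$
where $U$ counts the points $i\ge1$ that occur in the data but not in the simulation.

Each point is counted with probability $\pi(1-\pi)\ge3/16$, where $\pi=(1-1/n)^n\in[1/4,1/2]$. These events are pairwise negatively correlated, because $(1-2/n)^n\le\pi^2$ and the two samples are independent. Thus $\operatorname{Var}U\le\mathbb EU$. Chebyshev's inequality gives $U\ge m/16$ with probability at least $1-12/m$. ∎
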